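# Matrix-Discounted Distributional Reinforcement Learning Using Multiscale Gaussian Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a matrix discount, the distributional Bellman operator contracts in Wasserstein and max-sliced distances, but these losses have biased gradients when the target comes from one transition. Debes and Tuytelaars asked whether a single divergence can combine this contraction with unbiased gradients, tractable estimation and dimension-friendly rates. We show that it can, on all of $\mathbb R^d$. The divergence averages the Kullback–Leibler divergence between Gaussian-smoothed laws over a two-sided power law of noise levels. For discounts of operator norm at most $\bar L<1$, it contracts by $\bar L^\alpha$, where any $\alpha\in(0,2)$ may be chosen. For $N$ particles it has an unbiased gradient estimator of cost $O(N^2d)$ with dimension-free noise. For suitable parameters, its expected empirical error on a set of diameter $D$ is at most $14D^2/n$, and it controls the Wasserstein distance polynomially. We also prove three limits: no unbiased divergence reaches $\alpha=2$, no symmetric one works when $d\ge2$, and our trade-off between empirical rate and Wasserstein control has optimal exponents.

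## 1. Introduction

Distributional reinforcement learning fits a model of the return law to bootstrapped targets (Bellemare et al., 2017a). Two properties of the loss support this procedure. The Bellman operator should contract in it, and its gradient should remain correct on average when the target is built from one sampled successor. For scalar discounts, the Cramér distance and several maximum mean discrepancies (MMD) have both properties.

Matrix discounts are harder. They arise when several horizons, or the gradients of returns, are learned jointly. Debes and Tuytelaars (2026a, Theorem 3) proved that max-sliced divergences contract whenever the discount matrices have operator norm uniformly below one. They also showed that maximizing over directions can bias the gradient, and that uniform slicing and the usual kernels can lose the contraction. Their Section 6 asks for a divergence with both properties that is also tractable and statistically efficient in high dimension.

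We replace projections by noise. A noisy observation of $X$ at level $\sigma$ can be turned into a noisy observation of $r+\Gamma X$ at level $\|\Gamma\|_{\rm op}\sigma$, even if $\Gamma$ is singular. The data processing inequality therefore reduces any matrix discount to a shift of the noise level. A power-law weight on the levels converts this shift into a contraction. The logarithmic score at each level gives unbiased gradients.

**Contributions.** We construct a divergence $\mathbf K$ that answers the question affirmatively (Theorems 1–4). Its contraction needs no bound on the rewards, and one choice of $\mathbf K$ serves every $\bar L<1$. It also controls the max-sliced Wasserstein and Cramér distances. We then determine exactly which contraction exponents are compatible with unbiased gradients, and show that asymmetry is necessary (Theorem 5).

## 2. Background and Related Works

Fix a policy $\pi$. At each pair $(s,a)$, the reward $R\in\mathbb R^d$, the discount $\Gamma\in\mathbb R^{d\times d}$ and the successor $(S',A')$ may have any joint law. For $\eta:\mathcal S\times\mathcal A\to\mathcal P(\mathbb R^d)$, set
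$$
(\mathcal T^\pi\eta)(s,a)=\operatorname{Law}(R+\Gamma X'),\qquad X'\mid(R,\Gamma,S',A')\sim\eta(S',A').
$$
Let $\bar L$ be the supremum of $\|\Gamma\|_{\rm op}$ over all pairs and outcomes. Write $\mathcal P_2$ for the laws with finite second moment, and $\hat\mu_n$ for the empirical law of $n$ independent samples from $\mu$.

A *divergence* $\mathcal D$ is nonnegative and vanishes exactly on equal arguments. Its first argument is the target and its second is the model. Put $\overline{\mathcal D}(\eta_1,\eta_2)=\sup_{s,a}\mathcal D(\eta_1(s,a),\eta_2(s,a))$. The two requirements of Debes and Tuytelaars (2026a) are as follows.

**(A)** There is a nondecreasing $c$, with $c(L)<1$ for $L<1$, such that for every update with $\bar L<1$,
$$\overline{\mathcal D}(\mathcal T^\pi\eta_1,\mathcal T^\pi\eta_2)\le c(\bar L)\,\overline{\mathcal D}(\eta_1,\eta_2).$$

**(U)** For every $m\ge1$, $\ \mathbb E\,\nabla_\phi\mathcal D(\hat\mu_m,\nu_\phi)=\nabla_\phi\mathcal D(\mu,\nu_\phi)$.

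We also use a version of (U) that involves no parametrization.

**(U\*)** There is a finite functional $\mathcal E$ such that $\int\mathcal D(\delta_x,\nu)\,\mu(dx)=\mathcal D(\mu,\nu)+\mathcal E(\mu)$ for all $\mu,\nu$.

When derivatives and expectations commute, differentiating (U\*) gives (U), and integrating (U) with $m=1$ along paths of models gives (U\*). Our impossibility results take (U\*) as the hypothesis.

### 2.1 Related works

**Slicing and MMD.** Max-sliced MMD was used for value gradients by Debes and Tuytelaars (2026b), and extended to general base divergences by Debes and Tuytelaars (2026a). For scalar discounts, contractive kernels appear in Nguyen-Tang et al. (2021) and Wiltzer et al. (2024). Debes and Tuytelaars (2026c) characterize such kernels and build examples by summing Gaussian kernels over scales.

**Proper losses.** Property (U) comes from Bellemare et al. (2017b). Property (U\*) says that $\mathcal D$ is the divergence of a strictly proper scoring rule (Gneiting and Raftery, 2007). Hong et al. (2025) use such divergences for fitted evaluation with scalar discounts, allowing contraction to be proved in a different metric.

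**Gaussian smoothing.** Smoothing at all scales to obtain scale-sensitive metrics goes back to Rachev and Yukich (1989). The smoothed KL divergence is the spread divergence of Zhang et al. (2020). Its weighted integral over noise levels is the integral KL divergence of Luo et al. (2023), and $\mathbf K$ belongs to that family. Goldfeld et al. (2020) proved empirical rates at a fixed noise level, which we use.

The closest work in reinforcement learning is by Haußmann and Kandemir (2026). For a scalar discount, they observe that the Bellman map rescales the noise level. They derive unbiased score-matching losses and a nonexpansive score operator.

*Synthesis.* Integrating KL over noise levels is an existing idea. What is new here is a weighting that gives strict contraction under all matrix discounts, the dimension-free guarantees for that weighting, and the limits in Theorem 5.

## 3. Distributional RL via Multiscale Gaussian Divergences

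### 3.1 Multiscale Gaussian divergences

Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$ and let $\mu_\sigma=\mu*\varphi_\sigma$. Fix
$$0<\alpha<2<\beta<\infty,\qquad \tau>0,$$
and define
$$
w(\sigma)=\min\{(\sigma/\tau)^\alpha,(\sigma/\tau)^\beta\},\qquad
\kappa=\frac{(\beta-2)(2-\alpha)}{\beta-\alpha},\qquad
\lambda(d\sigma)=\kappa\tau^2\sigma^{-3}w(\sigma)\,d\sigma .
$$
The measure $\lambda$ has mass $\kappa/(\beta-2)$ on $(0,\tau]$ and mass $\kappa/(2-\alpha)$ on $(\tau,\infty)$. These sum to one, and $\kappa<2$.

**Definition 1.** The *Gaussian lift* of an $f$-divergence $\Delta$ is
$$
\mathbf G\Delta(\mu,\nu)=\int 2\sigma^2\Delta(\mu_\sigma,\nu_\sigma)\,\lambda(d\sigma)
=2\kappa\tau^2\int_0^\infty\Delta(\mu_\sigma,\nu_\sigma)\,w(\sigma)\frac{d\sigma}{\sigma}.\tag{1}
$$
We write $\mathbf K$ for the lift of $\mathrm{KL}$, and $\mathbf H^2$ for the lift of $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

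The training loss is $\mathbf K$. The metric $\mathbf H$ supplies a triangle inequality for the analysis.

### 3.2 Problem setting and algorithmic approach

The critic outputs particles $z=(z_1,\dots,z_N)$ representing $\nu_z=\frac1N\sum_i\delta_{z_i}$. Given a target point $x$, a level $\sigma$ and a vector $G\in\mathbb R^d$, set
$$
p_i=\frac{\varphi_\sigma(x+\sigma G-z_i)}{\sum_j\varphi_\sigma(x+\sigma G-z_j)},\qquad
\bar z=\sum_ip_iz_i,\qquad g_i=2p_i(\bar z-x).\tag{2}
$$

**Algorithm 1 (one temporal-difference step).**

1. Observe $(s,a,r,\Gamma,s')$ and draw $a'\sim\pi(\cdot\mid s')$.
2. Compute $z_i=Z_\phi(s,a,i)$ and the targets $x_j=r+\Gamma Z_{\phi^-}(s',a',j)$.
3. For each $j$, draw $\sigma\sim\lambda$ and $G\sim\mathcal N(0,I_d)$, and evaluate (2) at $x_j$.
4. Average $g_i$ over $j$ and take a descent step along $\sum_i(\partial_\phi z_i)^\top g_i$.

To sample $\lambda$, draw $V$ uniformly from $(0,1)$. Return $\tau V^{1/(\beta-2)}$ with probability $\kappa/(\beta-2)$, and $\tau V^{-1/(2-\alpha)}$ otherwise. Step 3 costs $O(N^2d)$ and has no inner optimization. For $N=1$ the algorithm is ordinary TD learning.

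## 4. Theoretical results

We treat in turn the metric property, contraction, sample complexity and stochastic training, and then ask what could be improved. Proofs are in the appendix.

### 4.1 Metric property

Let $\mathbf{MSW}_1$ and $\mathbf{MSC}$ be the suprema, over one-dimensional orthogonal projections, of $\mathbf W_1$ and of the Cramér divergence $\int(F_\mu-F_\nu)^2$.

**Theorem 1 (Separation and Wasserstein control).** *Let $\mu,\nu\in\mathcal P_2(\mathbb R^d)$.*

*(i) $\mathbf H$ is a metric on $\mathcal P_2$, and $\mathbf H^2\le\mathbf K\le\mathbf W_2^2$. Thus $\mathbf K$ is a finite divergence. Moreover, $\mathbf K(\delta_x,\delta_y)=\|x-y\|^2$.*

*(ii) Suppose both laws have second moment at most $M^2$ about some point. Put*
$$\varepsilon=\frac{\beta\,\mathbf H^2(\mu,\nu)}{2\kappa\tau^2}\le\frac{\beta\,\mathbf K(\mu,\nu)}{2\kappa\tau^2},\qquad C_\beta=10+\frac{2}{1-2^{-(\beta-2)/4}}.$$
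*Then*
$$
\mathbf W_1(\mu,\nu)\le C_\beta\sqrt{M^2+d\tau^2}\;\varepsilon^{1/\beta},\qquad
\mathbf{MSC}(\mu,\nu)\le\mathbf{MSW}_1(\mu,\nu)\le C_\beta\sqrt{M^2+\tau^2}\;\varepsilon^{1/\beta}.
$$

### 4.2 Contraction property

Let $c(L)=\max\{L^\alpha,L^\beta\}$. Let $\Gamma_0,\Gamma_1,\dots$ be the discounts along a trajectory started at $(s,a)$.

**Theorem 2 (Bellman contraction under matrix discounting).** *Let $\mathcal D$ be the Gaussian lift of any $f$-divergence, for instance $\mathbf K$ or $\mathbf H^2$. For all $\eta_1,\eta_2$ and $k\ge1$,*
$$
\overline{\mathcal D}\big((\mathcal T^\pi)^k\eta_1,(\mathcal T^\pi)^k\eta_2\big)\le c_k\,\overline{\mathcal D}(\eta_1,\eta_2),\qquad
c_k=\sup_{s,a}\mathbb E\,c\big(\|\Gamma_0\cdots\Gamma_{k-1}\|_{\rm op}\big).
$$
*In particular, (A) holds with factor $\bar L^\alpha$.*

Suppose $\bar L<1$ and $\sup_{s,a}\mathbb E\|R\|^2<\infty$. The return series then converges in $L^2$, and its law $\eta^\pi$ is a fixed point. Theorems 1 and 2 give
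$$\overline{\mathbf K}\big(\eta^\pi,(\mathcal T^\pi)^k\eta\big)\le\bar L^{\alpha k}\,\overline{\mathbf W_2^2}(\eta^\pi,\eta).$$

Theorem 2 also allows individual discounts to expand. Suppose they are bounded and $\sup_{s,a}\mathbb E\|\Gamma_0\cdots\Gamma_{k-1}\|_{\rm op}^2<1$. Then $c_k<1$ for $\alpha,\beta$ close to $2$, because $c(L)\to L^2$ uniformly on bounded intervals.

### 4.3 Sample complexity

**Theorem 3 (Empirical rates).** *Let $\mu$ be supported in a set of diameter at most $D$, and put $B=\exp(3D^2/(2\tau^2))$.*

*(i) If $\beta>d$, then*
$$\mathbb E\,\mathbf K(\hat\mu_n,\mu)\le\frac{2B\tau^2}{n}\Big(1+\frac2{\beta-d}\Big).$$
*The expectation is $O(\log n/n)$ if $\beta=d$, and $O(n^{-\beta/d})$ if $\beta<d$.*

*(ii) If $\beta>d+2$, then*
$$\mathbb E\,\mathbf K(\mu,\hat\mu_n)\le\frac{3BD^2}{n}\Big(1+\frac2{\beta-d-2}\Big).$$

*(iii) For every $\nu$ supported in the same set,*
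$$\mathbb E\,|\mathbf K(\hat\mu_n,\nu)-\mathbf K(\mu,\nu)|\le D^2/\sqrt n+\mathbb E\,\mathbf K(\hat\mu_n,\mu).$$

With $\tau=D$ and $\beta\ge d+4$, the bounds in (i) and (ii) are at most $14D^2/n$ and $27D^2/n$ in every dimension. Part (ii) measures how well a particle critic can fit its target. It gives the following guarantee.

**Corollary 1 (Particle policy evaluation).** *Let $\mathcal S\times\mathcal A$ be finite, $\bar L<1$ and $\|R\|\le r_{\max}$. Let $\mathcal B$ be the closed centered ball of radius $r_{\max}/(1-\bar L)$, and let $D$ be its diameter. Take $\tau=D$ and $\beta\ge d+4$. Start from $\eta_0$ supported in $\mathcal B$, and let $\eta_{k+1}(s,a)$ minimize $\mathbf K((\mathcal T^\pi\eta_k)(s,a),\nu_z)$ over $z\in\mathcal B^N$. Then*
$$
\overline{\mathbf H}(\eta_k,\eta^\pi)\le\bar L^{\alpha k/2}D+\frac{\sqrt{27}\,D}{(1-\bar L^{\alpha/2})\sqrt N}.
$$

### 4.4 Suitability for stochastic training

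Write $m_z=\frac1N\sum_iz_i$, and define the sample loss
$$
\hat\ell_z(x,\sigma,G)=-2\sigma^2\log\frac1N\sum_i\exp\Big(\frac{\langle G,z_i-m_z\rangle}{\sigma}-\frac{\|z_i-x\|^2}{2\sigma^2}\Big).
$$

**Theorem 4 (Unbiased gradients and estimators).** *Let $\mu,\nu\in\mathcal P_2$. Let $X\sim\mu$, $\sigma\sim\lambda$ and $G\sim\mathcal N(0,I_d)$ be independent.*

*(i) $\mathbf K$ satisfies (U\*). For every random law $\tilde\mu$ with mean $\mu$,*
$$\mathbb E\,\mathbf K(\tilde\mu,\nu)=\mathbf K(\mu,\nu)+\mathbb E\,\mathbf K(\tilde\mu,\mu).$$

*(ii) The map $z\mapsto\mathbf K(\mu,\nu_z)$ is continuously differentiable. With (2) evaluated at $x=X$,*
$$\nabla_{z_i}\mathbf K(\mu,\nu_z)=\mathbb E\,g_i,\qquad\sum_i\|g_i\|\le2\max_j\|z_j-X\|.$$
*In particular, (U) holds for particle critics.*

*(iii) If $\mu=\nu_y$ is also a particle law, then $\hat\ell_z(X,\sigma,G)-\hat\ell_y(X,\sigma,G)$ is an unbiased estimator of $\mathbf K(\nu_y,\nu_z)$. If all particles lie in a set of diameter $D$, its second moment is at most $8D^4$.*

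A one-transition target is a random law whose mean is the full Bellman target. Algorithm 1 therefore follows the gradient of the population loss in expectation. The noise bounds in (ii) and (iii) do not depend on $d$, $N$, $\alpha$, $\beta$ or $\tau$.

### 4.5 Negative results

**Theorem 5 (Limits on any solution).**

*(i) **Exponent.** Let $d\ge1$. A finite divergence on $\mathcal P_2(\mathbb R^d)$ satisfying (U\*) and (A) has $c(2^{-1/2})>1/2$. Hence such a divergence with $c(L)=L^\alpha$, $\alpha>0$, exists if and only if $\alpha<2$.*

*(ii) **Symmetry.** Let $d\ge2$, $L\in(0,1)$ and $C<\infty$. No finite symmetric divergence on the finitely supported laws satisfies both (U\*) and*
$$\mathcal D(f_\#\mu,f_\#\nu)\le C\,\mathcal D(\mu,\nu)\quad\text{for all }f(x)=b+Ax\text{ with }\|A\|_{\rm op}\le L.$$
*In particular, no finite symmetric divergence satisfies (U\*) and (A).*

*(iii) **Wasserstein control.** Let $\mathcal D$ be a divergence on the laws on $[0,1]^d$, with $\mathbf W_1\le C\mathcal D^\theta$ for some $\theta>0$. If $\mathbb E\,\mathcal D(\hat\mu_n,\mu)=O(n^{-r})$ for the uniform law $\mu$, then $r\theta\le1/d$.*

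Part (i) shows that the factor $\bar L^2$ of $\mathbf W_2^2$ can be approached but not reached without bias. Part (ii) excludes every power of a metric, including all squared MMDs and their uniform slicings. It concerns (A) as stated, with rewards ranging over $\mathbb R^d$, and makes no claim for a prescribed bounded return range.

### 4.6 Instantiations

Every row of the table satisfies (U) and satisfies (A) with factor $\bar L^\alpha$. We take $d\ge2$, $\tau=D$, and laws on a set of diameter $D$.

| Parameter | Bound on $\mathbb E\,\mathbf K(\hat\mu_n,\mu)$ | $\theta$ in $\mathbf W_1\le C\mathbf K^\theta$ | Comparison with Theorem 5(iii) |
|---|---|---|---|
| $2<\beta<d$ | $O(n^{-\beta/d})$ | $1/\beta$ | exactly optimal |
| $\beta=d>2$ | $O(\log n/n)$ | $1/d$ | optimal up to a logarithm |
| $\beta=d+\delta$ | $9(1+2/\delta)D^2/n$ | $1/(d+\delta)$ | approaches the optimum as $\delta\downarrow0$ |

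## 5. Discussion and open question

The contraction is governed by $\alpha$, while $\beta$ sets the sensitivity to fine structure. A small $\beta$ gives strong Wasserstein control, and a large $\beta$ gives a fast empirical rate. Theorem 5(iii) shows that no divergence avoids this choice. The gradient noise stays dimension-free in both regimes. We do not know whether the logarithm at $\beta=d$ can be removed while keeping (A) and (U\*).

The results have limits. The constant $B$ is moderate only when $\tau$ is at least of order $D$. The estimators treat the particles as the model itself, so drawing fresh particles from an implicit generator would change the objective. Corollary 1 assumes that a nonconvex fitting problem is solved, and we do not prove convergence of Algorithm 1. We report no experiments.

## 6. Conclusion

Contraction under arbitrary matrix discounts is compatible with unbiased one-transition gradients, simple estimators and dimension-free rates. On $\mathbb R^d$ with $d\ge2$, any such loss must be asymmetric and must have contraction exponent below two. The multiscale Gaussian KL divergence attains every exponent below two.

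## References

- Bellemare, M. G., Dabney, W., and Munos, R. (2017a). A distributional perspective on reinforcement learning. *ICML*.
- Bellemare, M. G., et al. (2017b). The Cramér distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.
- Boissonnat, J.-D., Nielsen, F., and Nock, R. (2010). Bregman Voronoi diagrams. *Discrete Comput. Geom.* 44.
- Debes, B., and Tuytelaars, T. (2026a). Multivariate distributional reinforcement learning using sliced divergences. arXiv:2605.31222.
- Debes, B., and Tuytelaars, T. (2026b). Distributional value gradients for stochastic environments. arXiv:2601.20071.
- Debes, B., and Tuytelaars, T. (2026c). Bellman contraction under MMD: a unified framework. arXiv:2611.17116.
- Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40.
- Gneiting, T., and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *JASA* 102.
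- Goldfeld, Z., Greenewald, K., Niles-Weed, J., and Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory* 66. arXiv:1905.13576.
- Guo, D., Shamai, S., and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51.
- Hansen, O. H., and Torgersen, E. N. (1974). Comparison of linear normal experiments. *Ann. Statist.* 2.
- Haußmann, M., and Kandemir, M. (2026). Stein variational distributional reinforcement learning: score-guided particles for multivariate return distributions. arXiv:2610.17925.
- Hong, S., Wang, J., Qi, Z., and Wong, R. K. W. (2025). A principled path to fitted distributional evaluation. arXiv:2506.20048.
- Luo, W., et al. (2023). Diff-Instruct: a universal approach for transferring knowledge from pre-trained diffusion models. arXiv:2305.18455.
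- Nguyen-Tang, T., Gupta, S., and Venkatesh, S. (2021). Distributional reinforcement learning via moment matching. *AAAI*.
- Rachev, S. T., and Yukich, J. E. (1989). Rates for the CLT via new ideal metrics. *Ann. Probab.* 17.
- Wiltzer, H., Farebrother, J., Gretton, A., and Rowland, M. (2024). Foundations of multivariate distributional reinforcement learning. *NeurIPS*.
- Zhang, M., Hayes, P., Bird, T., Habib, R., and Barber, D. (2020). Spread divergence. *ICML*. arXiv:1811.08968.

## Appendix overview

Appendix A gives two structural lemmas. Appendices B and C prove Theorems 1 and 2. Appendix D proves Theorem 4, Appendix E proves Theorem 3 and Corollary 1, and Appendix F proves Theorem 5.

We use the following standard facts.

- An $f$-divergence does not increase when one Markov kernel is applied to both arguments (data processing). It is jointly convex under mixtures.
- $h^2\le\mathrm{KL}\le\log(1+\chi^2)$, and $\mathrm{TV}^2\le\mathrm{KL}/2$ (Pinsker).
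- For a standard Gaussian $G$ and smooth $F$ such that $F$ and $\nabla F$ grow at most exponentially, $\mathbb E[GF(G)]=\mathbb E\nabla F(G)$ and $\operatorname{Var}F(G)\le\mathbb E\|\nabla F(G)\|^2$.
- Every abelian group carries a translation-invariant mean on its bounded real functions.

## A. Base properties

**Lemma A.1 (Affine maps).** *Let $f(x)=b+Ax$ with $A\in\mathbb R^{k\times d}$. Then*
$$\mathbf G\Delta(f_\#\mu,f_\#\nu)\le c(\|A\|_{\rm op})\,\mathbf G\Delta(\mu,\nu).$$

*Proof.* If $A=0$, the left side vanishes. Otherwise put $L=\|A\|_{\rm op}$. We use the classical comparison of Gaussian experiments (Hansen and Torgersen, 1974). Since $L^2I_k-AA^\top$ is positive semidefinite, we may define the Markov kernel
$$y\mapsto b+Ay+\sigma(L^2I_k-AA^\top)^{1/2}G',\qquad G'\sim\mathcal N(0,I_k).$$
It sends $X+\sigma G$ to $f(X)$ plus independent Gaussian noise of covariance $\sigma^2L^2I_k$. It therefore sends $\mu_\sigma$ to $(f_\#\mu)_{L\sigma}$, and likewise for $\nu$. By data processing,
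$$\Delta\big((f_\#\mu)_{L\sigma},(f_\#\nu)_{L\sigma}\big)\le\Delta(\mu_\sigma,\nu_\sigma).$$
The measure $d\sigma/\sigma$ is invariant under dilation, and $w(L\sigma)\le c(L)w(\sigma)$. Hence
$$
\mathbf G\Delta(f_\#\mu,f_\#\nu)
=2\kappa\tau^2\int\Delta\big((f_\#\mu)_{L\sigma},(f_\#\nu)_{L\sigma}\big)\,w(L\sigma)\frac{d\sigma}\sigma
\le c(L)\,\mathbf G\Delta(\mu,\nu).\qquad\blacksquare
$$

**Lemma A.2 (Mixtures).** *For measurable families of laws and a probability measure $\rho$,*
$$\mathbf G\Delta\Big(\int\mu^\omega d\rho,\int\nu^\omega d\rho\Big)\le\int\mathbf G\Delta(\mu^\omega,\nu^\omega)\,d\rho.$$

*Proof.* Smoothing commutes with mixing. Apply joint convexity at each $\sigma$ and integrate, using Tonelli's theorem. ∎

## B. Metric property

**Proof of Theorem 1(i).** For every $\sigma$ we have $2\sigma^2\mathrm{KL}((\delta_x)_\sigma\|(\delta_y)_\sigma)=\|x-y\|^2$. Thus $\mathbf K(\delta_x,\delta_y)=\|x-y\|^2$. Applying Lemma A.2 with $\rho$ a coupling of $\mu$ and $\nu$ gives $\mathbf K\le\mathbf W_2^2$. The bound $\mathbf H^2\le\mathbf K$ holds level by level.

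The quantity $\mathbf H(\mu,\nu)$ is a weighted $L^2$ norm of $(\sigma,y)\mapsto\sqrt{\mu_\sigma(y)}-\sqrt{\nu_\sigma(y)}$. It is therefore symmetric and satisfies the triangle inequality. If it vanishes, then $\mu_\sigma=\nu_\sigma$ for some $\sigma$. The Gaussian characteristic function has no zeros, so $\mu=\nu$. ∎

**Proof of Theorem 1(ii).** Assume $\varepsilon>0$, and take the second moments about the origin. Write $\xi_\sigma=\mu_\sigma-\nu_\sigma$ and $h(\sigma)=h(\mu_\sigma,\nu_\sigma)$.

*Step 1: one level.* By data processing, $h(\sigma)$ is nonincreasing. For $t\le\tau$,
$$\mathbf H^2\ge2\kappa\tau^2h(t)^2\int_0^t(\sigma/\tau)^\beta\frac{d\sigma}\sigma=\frac{2\kappa\tau^2}{\beta}h(t)^2(t/\tau)^\beta .$$
So $h(t)\le(t_*/t)^{\beta/2}$, where $t_*=\tau\varepsilon^{1/\beta}$. By Cauchy–Schwarz, for every measurable $u$,
$$\int|u|\,|\xi_t|\le h(t)\big(\|u\|_{L^2(\mu_t)}+\|u\|_{L^2(\nu_t)}\big).\tag{3}$$
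In particular, $\|\xi_t\|_1\le2\min\{1,(t_*/t)^{\beta/2}\}$.

*Step 2: summing over levels.* Let $f$ be 1-Lipschitz with $f(0)=0$. Set $\sigma_j=2^{-j/2}\tau$ and $I_j=\int f\,\xi_{\sigma_j}$. Since $\|f-f*\varphi_\sigma\|_\infty\le\sigma\sqrt d$, we have $I_j\to\int f\,d(\mu-\nu)$. Since $\xi_{\sigma_{j-1}}=\xi_{\sigma_j}*\varphi_{\sigma_j}$,
$$|I_j-I_{j-1}|=\Big|\int(f-f*\varphi_{\sigma_j})\,\xi_{\sigma_j}\Big|\le2\sqrt d\,\sigma_j\min\{1,(t_*/\sigma_j)^{\beta/2}\}.$$
The terms with $\sigma_j\le t_*$ and those with $\sigma_j>t_*$ form two geometric series. Therefore
$$\sum_{j\ge1}|I_j-I_{j-1}|\le2\sqrt d\,t_*\Big(\frac1{1-2^{-1/2}}+\frac1{1-2^{-(\beta-2)/4}}\Big).$$
Also $h(\tau)\le\min\{\sqrt2,\sqrt\varepsilon\}\le\sqrt2\,\varepsilon^{1/\beta}$. So (3) gives $|I_0|\le2\sqrt2\sqrt{M^2+d\tau^2}\,\varepsilon^{1/\beta}$. Add the two bounds and use $2\sqrt2+2/(1-2^{-1/2})<10$. Taking the supremum over $f$ bounds $\mathbf W_1$, by Kantorovich duality.

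*Step 3: projections.* By Lemma A.1, projecting onto a unit vector does not increase $\mathbf H$. The bound with $d=1$ then controls $\mathbf{MSW}_1$. Finally, $\int(F_\mu-F_\nu)^2\le\int|F_\mu-F_\nu|=\mathbf W_1$ on the line. ∎

## C. Contraction property

**Proof of Theorem 2.** Let $f(x)=R+\Gamma x$. Then $(\mathcal T^\pi\eta)(s,a)$ is the mixture of the laws $f_\#\eta(S',A')$ over $(R,\Gamma,S',A')$. Lemmas A.2 and A.1 give
$$
\mathcal D\big((\mathcal T^\pi\eta_1)(s,a),(\mathcal T^\pi\eta_2)(s,a)\big)
\le\mathbb E\big[c(\|\Gamma\|_{\rm op})\,\mathcal D(\eta_1(S',A'),\eta_2(S',A'))\big]
\le c_1\overline{\mathcal D}(\eta_1,\eta_2).
$$
The operator $(\mathcal T^\pi)^k$ has the same form. Its reward is $\sum_{t<k}\Gamma_0\cdots\Gamma_{t-1}R_t$, its discount is $\Gamma_0\cdots\Gamma_{k-1}$, and its successor is $(S_k,A_k)$. This proves the bound for all $k$. If $\bar L<1$, then $c_1\le\bar L^\alpha$. ∎

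## D. Unbiased gradients

**Proof of Theorem 4(i).** Put $\ell_\nu(x)=\mathbf K(\delta_x,\nu)$. By Theorem 1,
$$0\le\ell_\nu(x)\le\int\|x-y\|^2\,\nu(dy).\tag{4}$$
Apply the chain rule for KL to the law of $(X,X+\sigma G)$ against $\mu\otimes\nu_\sigma$, conditioning on each coordinate in turn. This gives
$$
\int\mathrm{KL}((\delta_x)_\sigma\|\nu_\sigma)\,\mu(dx)=\mathrm{KL}(\mu_\sigma\|\nu_\sigma)+\int\mathrm{KL}((\delta_x)_\sigma\|\mu_\sigma)\,\mu(dx).
$$
Integrate against $2\sigma^2\lambda(d\sigma)$. All terms are finite by (4), so
$$\mathbf K(\mu,\nu)=\int\ell_\nu\,d\mu-\mathcal E(\mu),\qquad\mathcal E(\mu)=\int\ell_\mu\,d\mu.\tag{5}$$
This is (U\*). Now apply (5) to $\tilde\mu$. The variable $\mathcal E(\tilde\mu)$ is integrable by (4), and
$$\mathbb E[\mathbf K(\tilde\mu,\nu)-\mathbf K(\tilde\mu,\mu)]=\int(\ell_\nu-\ell_\mu)\,d\mu=\mathbf K(\mu,\nu).\qquad\blacksquare$$

**Proof of Theorem 4(ii).** Fix $x$ and $\sigma$, and put
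$$
e_i=\frac{\langle G,z_i-x\rangle}\sigma-\frac{\|z_i-x\|^2}{2\sigma^2}=\log\frac{\varphi_\sigma(x+\sigma G-z_i)}{\varphi_\sigma(\sigma G)},\qquad
F=-2\sigma^2\log\frac1N\sum_i\exp(e_i).
$$
Then $\mathbb E_GF=2\sigma^2\mathrm{KL}((\delta_x)_\sigma\|(\nu_z)_\sigma)$, and $p$ is the softmax of $(e_i)$. Direct differentiation gives
$$\nabla_{z_i}F=2p_i(z_i-x-\sigma G),\qquad\nabla_Gp_i=p_i(z_i-\bar z)/\sigma.$$
The first expression is locally dominated in $z$, so we may differentiate under $\mathbb E_G$. We then integrate by parts in $G$, as in the I–MMSE identity (Guo et al., 2005):
$$\nabla_{z_i}\mathbb E_GF=2\,\mathbb E_G[p_i(z_i-x)-p_i(z_i-\bar z)]=\mathbb E_G\,g_i.$$
This is continuous in $z$. Moreover, $\sum_i\|g_i\|=2\|\bar z-x\|\le2\max_j\|z_j-x\|$, uniformly in $\sigma$. Dominated convergence therefore allows differentiation under the integrals over $\sigma$ and $x$ in (5). The resulting gradient is linear in $\mu$, which gives (U). ∎

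**Proof of Theorem 4(iii).** We have $\hat\ell_z=F+2\sigma\langle G,m_z-x\rangle$, so $\mathbb E_G\hat\ell_z=\mathbb E_GF$. This mean lies in $[0,D^2]$ by convexity of KL. For the variance we use the Gaussian Poincaré inequality, as Goldfeld et al. (2020) do for mixture entropies.

Here $\nabla_G\hat\ell_z=-2\sigma(\bar z-m_z)$. Let $u$ be the uniform law on $\{1,\dots,N\}$. Pinsker's inequality gives
$$\|\bar z-m_z\|^2\le D^2\,\mathrm{TV}(u,p)^2\le\tfrac12D^2\,\mathrm{KL}(u\|p).$$
Since $\mathbb E_G\exp(e_i)=1$, Jensen's inequality gives
$$\mathbb E_G\mathrm{KL}(u\|p)=\mathbb E_G\Big[\log\frac1N\sum_i\exp(e_i)-\frac1N\sum_ie_i\Big]\le\frac{D^2}{2\sigma^2}.$$
Thus $\operatorname{Var}_G\hat\ell_z\le D^4$ and $\mathbb E_G\hat\ell_z^2\le2D^4$, for all $\sigma$ and all $x$ in the set. The same holds for $\hat\ell_y$, so the difference has second moment at most $8D^4$. Its mean is $\mathbf K(\nu_y,\nu_z)$ by (5). ∎

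## E. Sample complexity

Throughout, $\operatorname{supp}\mu$ has diameter at most $D$. Put
$$J_\sigma=\iint\frac{\varphi_\sigma(y-x)^2}{\mu_\sigma(y)}\,dy\,\mu(dx).$$

**Lemma E.1.** *$J_\sigma\le e^{D^2/\sigma^2}$ and $J_\sigma\le B\max\{1,\tau/\sigma\}^d$.*

*Proof.* The first bound is due to Goldfeld et al. (2020). It follows from $1/\mu_\sigma(y)\le\int\varphi_\sigma(y-x')^{-1}\mu(dx')$ and
$$\int\frac{\varphi_\sigma(y-x)^2}{\varphi_\sigma(y-x')}\,dy=e^{\|x-x'\|^2/\sigma^2}.$$
It implies the second bound when $\sigma^2\ge2\tau^2/3$.

Let $\sigma^2<2\tau^2/3$, and translate so that $0\in\operatorname{supp}\mu$. By Cauchy–Schwarz,
$$\frac{\|y\|^2}{\tau^2}\le\frac{\|y-x\|^2}{\sigma^2}+\frac{\|x\|^2}{\tau^2-\sigma^2}.$$
Hence $\varphi_\sigma(y-x)\le B(\tau/\sigma)^d\varphi_\tau(y)$ whenever $\|x\|\le D$. Apply this to one factor in the numerator of $J_\sigma$. Integration over $x$ cancels the denominator, and $\varphi_\tau$ integrates to one. ∎

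**Lemma E.2.** *For every $\sigma>0$ and $n\ge1$,*
$$
\mathbb E\,\mathrm{KL}((\hat\mu_n)_\sigma\|\mu_\sigma)\le\log\Big(1+\frac{J_\sigma-1}n\Big),\qquad
\mathbb E\,\mathrm{KL}(\mu_\sigma\|(\hat\mu_n)_\sigma)\le\frac{3D^2J_\sigma}{2\sigma^2n}.
$$

*Proof.* For fixed $y$, let $W_i=\varphi_\sigma(y-X_i)/\mu_\sigma(y)$. These variables are independent and have mean one. They are bounded above and away from zero. Let $\bar W$ be their average and $v=v(y)$ their variance.

We have $\mathbb E\,\chi^2((\hat\mu_n)_\sigma\|\mu_\sigma)=\frac1n\int v\,\mu_\sigma=(J_\sigma-1)/n$. The first bound follows by Jensen's inequality, as in Goldfeld et al. (2020). We prove the second in two steps.

*Step 1: a pointwise bound.* Let $\psi(t)=t-1-\log t$, so that
$$\mathrm{KL}(\mu_\sigma\|(\hat\mu_n)_\sigma)=\int\psi(\bar W)\,\mu_\sigma .$$
Write $\psi(t)=(t-1)^2q(t)$, where
$$q(t)=\int_0^1\frac{s\,ds}{1-s+st}.$$
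The function $q$ is convex, and $q(t)\le1/(2\min\{1,t\})$. Hence $q(t)-\psi(t)=t(2-t)q(t)\le1$.

Put $k=\mathbb E\psi(W_1)=-\mathbb E\log W_1\ge0$. Convexity, symmetry and independence give
$$
\mathbb E\psi(\bar W)\le\mathbb E[(\bar W-1)^2q(W_1)]=\frac{k+(n-1)\,v\,\mathbb Eq(W_1)}{n^2}\le\frac{v+(1+v)k}n .
$$
Let $W_2$ be an independent copy of $W_1$. Since $t^2\log t\ge t^2-t$, we have $v\le\mathbb E[W_1^2\log W_1]$. Also $(1+v)k=-\mathbb E[W_1^2\log W_2]$. Thus
$$\mathbb E\psi(\bar W)\le\tfrac1n\,\mathbb E[W_1^2\log(W_1/W_2)].$$

*Step 2: integration over $y$.* Substitute $y=X_1+\sigma G$ and set
$$\zeta=\frac{X_1-X_2}\sigma,\qquad\Lambda=\frac{\varphi_\sigma(\sigma G)}{\mu_\sigma(X_1+\sigma G)}.$$
Then $\mathbb E\Lambda=J_\sigma$, and
$$\int\mathbb E[W_1^2\log(W_1/W_2)]\,\mu_\sigma=\mathbb E\big[\Lambda\,(\langle G,\zeta\rangle+\|\zeta\|^2/2)\big].$$
The formula
$$\frac1\Lambda=\int\exp\Big(\frac{\langle G,x-X_1\rangle}\sigma-\frac{\|x-X_1\|^2}{2\sigma^2}\Big)\mu(dx)$$
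shows that $\|\nabla_G\Lambda\|\le(D/\sigma)\Lambda$ and that $\Lambda$ grows at most exponentially in $G$. The growth bound justifies the interchange of integrals. Gaussian integration by parts gives $\mathbb E[\Lambda\langle G,\zeta\rangle]\le(D/\sigma)^2J_\sigma$. The remaining term is at most $(D/\sigma)^2J_\sigma/2$. ∎

**Proof of Theorem 3.** (i) For $\sigma\ge\tau$, convexity of the exponential gives
$$J_\sigma-1\le(\tau/\sigma)^2(e^{D^2/\tau^2}-1)\le B\tau^2/\sigma^2 .$$
By Lemma E.2, these levels contribute at most $2B\tau^2/n$. By Lemmas E.1 and E.2, the levels $\sigma=\tau u\le\tau$ contribute at most
$$2\kappa\tau^2\int_0^1u^{\beta-1}\log\Big(1+\frac B{nu^d}\Big)du.$$

- If $\beta>d$, the integral is at most $B/(n(\beta-d))$. Now use $\kappa<2$.
- If $\beta=d$, it equals $\frac1d\int_0^1\log(1+B/(nt))\,dt=O(\log n/n)$.
- If $\beta<d$, it is at most $(B/n)^{\beta/d}\int_0^\infty t^{\beta-1}\log(1+t^{-d})\,dt$, and the last integral is finite.

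(ii) The same lemmas give
$$\mathbb E\,\mathbf K(\mu,\hat\mu_n)\le\frac{3D^2}n\int J_\sigma\,\lambda(d\sigma)\le\frac{3BD^2}n\Big(\frac\kappa{\beta-d-2}+\frac\kappa{2-\alpha}\Big).$$
Use $\kappa<2-\alpha<2$.

(iii) By (5),
$$\mathbf K(\hat\mu_n,\nu)-\mathbf K(\mu,\nu)=\int(\ell_\nu-\ell_\mu)\,d(\hat\mu_n-\mu)+\mathbf K(\hat\mu_n,\mu).$$
By (4), $|\ell_\nu-\ell_\mu|\le D^2$ on the support. The integral is centered and has variance at most $D^4/n$. ∎

**Proof of Corollary 1.** The maps $x\mapsto R+\Gamma x$ preserve $\mathcal B$. A minimizer exists by compactness and Theorem 4(ii). Its loss is at most the expected loss of an $N$-sample from the target, which is at most $27D^2/N$ by Theorem 3(ii). The triangle inequality, the bound $\mathbf H^2\le\mathbf K$ and Theorem 2 give
$$\overline{\mathbf H}(\eta_{k+1},\eta^\pi)\le\sqrt{27/N}\,D+\bar L^{\alpha/2}\,\overline{\mathbf H}(\eta_k,\eta^\pi).$$
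Iterate, starting from $\overline{\mathbf H}(\eta_0,\eta^\pi)\le D$. ∎

## F. Negative results

In F.1 and F.2, write $\ell_\nu(x)=\mathcal D(\delta_x,\nu)$. Taking $\nu=\mu$ in (U\*) gives $\mathcal E(\mu)=\int\ell_\mu\,d\mu$. Also $\mathcal E(\mu)\le\int\ell_\nu\,d\mu$ for all $\nu$, so $\mathcal E$ is concave. We apply (A) only to MDPs with one state and one action.

### F.1 The exponent

**Proof of Theorem 5(i).** By restricting to a coordinate axis, we may take $d=1$. Suppose $c(2^{-1/2})\le1/2$. Let $\mathcal N$ be the standard Gaussian law and let $G\sim\mathcal N$. Define
$$T\mu=\operatorname{Law}\big((X+G)/\sqrt2\big),\qquad Pf(x)=\mathbb Ef\big((x+G)/\sqrt2\big),$$
where $X\sim\mu$ is independent of $G$. The map $T$ is a Bellman operator with discount $2^{-1/2}$, and $T\mathcal N=\mathcal N$.

*Step 1: a pointwise inequality.* By (A), $\mathcal D(T\delta_x,T\nu)\le\ell_\nu(x)/2$. The map $f_x(y)=(x+y)/\sqrt2$ is a deterministic update with the same discount, and $T\delta_x=(f_x)_\#\mathcal N$. So (A) also gives
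$$\mathcal E(T\delta_x)=\int\mathcal D\big(\delta_{f_x(y)},(f_x)_\#\mathcal N\big)\,\mathcal N(dy)\le\tfrac12\mathcal E(\mathcal N).$$
Combining the two bounds with (U\*),
$$P\ell_{T\nu}(x)=\mathcal D(T\delta_x,T\nu)+\mathcal E(T\delta_x)\le\tfrac12\ell_\nu(x)+\tfrac12\mathcal E(\mathcal N).\tag{6}$$

*Step 2: a reverse inequality.* For $\nu=\mathcal N$, both sides of (6) have $\mathcal N$-integral $\mathcal E(\mathcal N)$. Equality therefore holds $\mathcal N$-almost everywhere in that case. Taking $\nu=\mu$ in (6) and integrating against $\mu$ gives $\mathcal E(T\mu)\le\frac12\mathcal E(\mu)+\frac12\mathcal E(\mathcal N)$. Hence, for $\mu\ll\mathcal N$ in $\mathcal P_2$,
$$
\mathcal D(T\mu,\mathcal N)=\int P\ell_{\mathcal N}\,d\mu-\mathcal E(T\mu)\ge\tfrac12\Big(\int\ell_{\mathcal N}\,d\mu-\mathcal E(\mu)\Big)=\tfrac12\mathcal D(\mu,\mathcal N).\tag{7}
$$

*Step 3: a law that converges faster.* Take $\mu(dx)=\frac16(x^2-3)^2\,\mathcal N(dx)$. Its characteristic function is $(1+t^4/6)e^{-t^2/2}$. That of $T\mu$ is therefore $(1+t^4/24)e^{-t^2/2}$, so $T\mu=\frac34\mathcal N+\frac14\mu$. Concavity of $\mathcal E$ makes $\mathcal D$ convex in its first argument. Thus $\mathcal D(T\mu,\mathcal N)\le\frac14\mathcal D(\mu,\mathcal N)$.

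With (7), this forces $\mathcal D(\mu,\mathcal N)=0$, although $\mu\ne\mathcal N$. The contradiction excludes $\alpha\ge2$. Theorems 1, 2 and 4 give existence for $\alpha<2$. ∎

### F.2 Symmetry

**Proof of Theorem 5(ii).** Suppose such a divergence exists. By restricting to a coordinate plane, we may take $d=2$.

*Step 1: the divergence is quadratic.* This step parallels the finite-dimensional fact about symmetric Bregman divergences (Boissonnat et al., 2010). Put $k(x,y)=\mathcal D(\delta_x,\delta_y)$. Symmetry and (U\*) give
$$\ell_\nu(x)=\mathcal D(\nu,\delta_x)=\int k(x,y)\,\nu(dy)-\mathcal E(\nu).$$
Integrating against $\nu$ gives $\mathcal E(\nu)=\frac12\iint k\,d\nu\,d\nu$. Therefore
$$\mathcal D(\mu,\nu)=Q(\mu-\nu),\qquad Q(\xi)=-\tfrac12\iint k\,d\xi\,d\xi .$$
Let $\mathcal V$ be the space of finitely supported signed measures of total mass zero. Each of its elements is a multiple of a difference of laws. So $Q$ is positive definite on $\mathcal V$, and $Q(f_\#\xi)\le CQ(\xi)$ for all the affine maps in the statement.

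*Step 2: averaging over translations.* Let $f_b(x)=b+Lx$. The function $b\mapsto Q((f_b)_\#\xi)$ is bounded. Let $\bar Q(\xi)$ be its value under an invariant mean on $\mathbb R^2$. Then $\bar Q$ is a translation-invariant quadratic form.

If $\|A\|_{\rm op}\le1$, the map $x\mapsto L^2Ax$ equals $f_b$ followed by $y\mapsto LA(y-b)$. Averaging over $b$ gives
$$Q((L^2A)_\#\xi)\le C\bar Q(\xi).\tag{8}$$
Taking $A=I$ shows that $\bar Q$ is positive definite. Complete $\mathcal V$ to a Hilbert space under $\bar Q$. Translations extend to commuting orthogonal operators $U_b$.

*Step 3: a direction in which averages vanish.* For $t\in\mathbb R$, let $\Pi_t$ be the orthogonal projection onto the vectors fixed by all translations along $(t,1)$. This subspace is invariant under every $U_b$, so $\Pi_t$ commutes with every $U_b$. If $t\ne t'$, each vector in the range of $\Pi_t\Pi_{t'}$ is fixed along two independent directions. It is therefore fixed by all translations.

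Let $e=(1,0)$, $u=\delta_e-\delta_0$ and
$$v=(U_e-I)u=\delta_{2e}-2\delta_e+\delta_0 .$$
For $t\neq t'$ we get $\Pi_t\Pi_{t'}v=(U_e-I)\Pi_t\Pi_{t'}u=0$. The vectors $\Pi_tv$ are thus pairwise orthogonal, and $\langle v,\Pi_tv\rangle=\|\Pi_tv\|^2$. Bessel's inequality gives $\sum_t\|\Pi_tv\|^2\le\|v\|^2$. The index set is uncountable, so $\Pi_tv=0$ for some $t$.

*Step 4: contradiction.* Consider the closed convex hull of the translates of $v$ along $(t,1)$. Its unique point of least norm is fixed by these translations. Every point of the hull has the same image under $\Pi_t$, namely zero. So the point of least norm is zero. Hence there are finite convex combinations $v_j$ of these translates with $\bar Q(v_j)\to0$.

Let $A$ be the orthogonal projection with kernel $\mathbb R(t,1)$. Then $(L^2A)_\#v_j=(L^2A)_\#v$, and this measure is nonzero because $Ae\ne0$. By (8),
$$0<Q((L^2A)_\#v)\le C\bar Q(v_j)\to0,$$
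a contradiction. ∎

### F.3 Wasserstein control

**Proof of Theorem 5(iii).** We use the classical volume argument (Dudley, 1969). Let $\omega_d$ be the volume of the unit ball, and let $t=(2n\omega_d)^{-1/d}$. Any $n$ balls of radius $t$ cover at most half of the cube. Hence $\mathbf W_1(\hat\mu_n,\mu)\ge t/2$ for every sample. It follows that $\mathcal D(\hat\mu_n,\mu)\ge(t/2C)^{1/\theta}$, which is a constant multiple of $n^{-1/(d\theta)}$. Thus $r\le1/(d\theta)$. ∎
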